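# On the Exponential Cost of Adversarial Multi-Source Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from $N$ datasets of $m$ examples each, a fraction $\alpha<1/2$ of which is rewritten by an adversary. Konstantinov, Frantar, Alistarh and Lampert (2020) proved that the adversary can be overcome at the rate at which the hypothesis class converges uniformly. Outside binary classification, a class may be learnable much faster than that. We show that this advantage need not survive corruption. We construct finite classes that are agnostically learnable from $O(d/\epsilon^2)$ clean examples, but on which every randomized multi-source learner has expected excess risk at least $(1-o(1))\alpha$ as long as $Nm\le 2^d$. Trusting one random source already achieves this much.

We then determine the worst case. For countable problems with a regular clean learning rate $r(n)$, the optimal robust rate is of order $\min\{\alpha,\ r(\log(Nm)/\alpha)\}$, provided the datasets are not too small and $\alpha$ is bounded away from $1/2$. In particular, for $\epsilon\ll\alpha$, a sample complexity of $d/\epsilon^2$ becomes $\exp(\Theta(\alpha d/\epsilon^2))$.

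## 1. Introduction

Training data is often assembled from several parties, not all of whom can be trusted. If a fraction $\alpha$ of a single dataset is corrupted, an error of order $\alpha$ remains however large the dataset is (Kearns & Li, 1993). Konstantinov et al. (2020) showed that this barrier disappears when the corruption is confined to a minority of separate datasets. Up to the choice of confidence levels, their learner has excess risk

$$O\big(s((1-\alpha)Nm)+\alpha\, s(m)\big),\tag{1}$$

where $s$ is the uniform convergence rate of the class.

In binary classification, $s$ is also the best agnostic learning rate, so (1) says that robustness is cheap. In general the two rates can be very different, as in multiclass prediction (Daniely et al., 2015) and convex optimization (Shalev-Shwartz et al., 2010). This leads to the following question. *If a class can be learned from few clean examples, how much data is needed to learn it from sources that are mostly honest?*

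We show that the answer can be exponential, even with three sources of which one is corrupted. *Our main result is a class with clean sample complexity $O(d/\epsilon^2)$ on which the barrier $\alpha$ persists until the total sample size exceeds $2^d$ (Theorem 1).* Thus $s$ in (1) cannot be replaced by the learning rate, nor by any power of it.

Two further results give the exact cost. First, for every regular rate $r$ there is one class, learnable at rate $r$, whose robust excess risk is $\Omega(\min\{\alpha, r(\log(Nm)/\alpha)\})$ for all $N$, $m$ and $\alpha$ (Theorem 2). Second, an upper bound shows that no countable problem is harder (Theorem 3 and Corollary 1). Below the error level $\alpha$, the $Nm$ examples are therefore worth about $\log(Nm)/\alpha$ clean ones in the worst case.

## 2. Related work

To our knowledge, the published lower bounds for this model decay polynomially in $m$. Konstantinov et al. (2020) prove $\Omega(\sqrt{v/(Nm)}+\alpha/m)$ for classes of VC dimension $v$. Qiao & Valiant (2018) prove $\Omega(\alpha/\sqrt m)$ for estimating a coin from untrusted batches. Jain & Orlitsky (2020) nearly attain the latter rate for VC classes: with $\alpha\le0.4$ and $\widetilde O(v/\alpha^2)$ sources, their excess risk is $O(\alpha\sqrt{\log(1/\alpha)/m})$. Our classes can have the clean rate of a VC class, yet their robust error decays only logarithmically.

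Several works study adversaries that inspect the clean sample. Blanc & Valiant (2024) reduce such adversaries to oblivious ones, at a cost polynomial in the sample size and in the logarithm of the domain size. Lechner et al. (2025) separate the two kinds of adversary for distribution learning on an infinite domain. Larsen et al. (2026) study adaptively inserted, correctly labelled points, which break exchangeability but not uniform convergence arguments. These works concern a single dataset, whereas our learner receives a majority of entirely clean ones.

Our construction uses finite groups whose cosets form no induced four-cycle. Groups of this kind were built by Januszkiewicz & Świątkowski (2003) and Otto (2012). Brukhim et al. (2022) used the former to separate the Natarajan and DS dimensions. Lemma 1 is not new in substance, and our short proof follows Otto's idea of acting on glued Cayley graphs. The resulting graphs are $c$-closed in the sense of Fox et al. (2020). Our contributions are the learning problem, the attack, and the matching bounds.

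## 3. Preliminaries

### 3.1. Notation and background

A *problem* consists of a hypothesis set $\mathcal H$, an example set $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. This covers supervised learning, where $z=(x,y)$. Conversely, every problem is a supervised one with a one-point input space. A problem is *finite* or *countable* if both sets are.

For a distribution $D$, write $\mathcal R_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$ and $\mathcal R_D^*=\inf_h\mathcal R_D(h)$. The *excess risk* of $h$ is their difference. The letters $c,C$ denote positive universal constants, and logarithms are natural.

**Definition 1 (Learning rate).** A problem is *learnable at rate $r$* if, for every $n$, some learner using $n$ i.i.d. examples has expected excess risk at most $r(n)$ under every distribution. A rate $r:[1,\infty)\to(0,1]$ is *regular* if $r(1)=1$, $r$ is nonincreasing with limit $0$, and $\sqrt n\,r(n)$ is nondecreasing.

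For example, $\min\{1,(d/n)^\beta\}$ is regular for $d\ge1$ and $0<\beta\le1/2$. Every regular rate satisfies $r(n)\ge n^{-1/2}$.

### 3.2. Robust multi-source learning

Clean datasets $S'_1,\dots,S'_N$ of $m$ examples each are drawn i.i.d. from $D$. An adversary sees them and replaces $t=\alpha N$ of them, where $1\le t<N/2$. As in Konstantinov et al. (2020), a *fixed-set* adversary must preserve a set $G$ of $N-t$ sources chosen in advance. A *flexible-set* adversary may choose $G$ after seeing the data.

The learner receives the resulting datasets $S_1,\dots,S_N$ and outputs an element of $\mathcal H$. It knows $\alpha$ and may use private randomness, but it does not know $G$. Let $\mathcal E^{\rm fix}\le\mathcal E^{\rm flex}$ be the minimax expected excess risks against the two types of adversary.

A learner can always train on one uniformly random source. For a problem learnable at rate $r$, this gives

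$$\mathcal E^{\rm flex}\le \alpha+r(m).\tag{2}$$

## 4. Hardness of Robust Multi-Source Learning

We first state the exponential separation, then extend it to general learning rates, and finally outline the construction.

### 4.1. Main result

**Theorem 1.** *For every integer $d\ge2$ there is a finite problem with a $\{0,1\}$-valued loss and the following properties.*

*(a) It is learnable at rate $C\sqrt{d/n}$ by a deterministic learner.*

*(b) Let $Nm\le2^d$. For every randomized multi-source learner $\mathcal L$ there are a distribution $D$ with $\mathcal R^*_D=0$ and a fixed-set adversary $\mathcal A$, corrupting $\alpha N$ sources, such that*

$$\mathbb P\Big(\mathcal R_D\big(\mathcal L(\mathcal A(S'))\big)\ge1-2^{-d}\Big)\ge(1-2^{-d})\,\alpha .$$

*The problem can be taken to be multiclass classification with the zero-one loss. Alternatively, it can be taken to be a supervised problem in which $\mathcal H$ contains all functions from inputs to labels.*

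The proof is in Appendix A.

**Discussion.** By (2) and Theorem 1, as $d\to\infty$ we have $\mathcal E^{\rm fix}=(1+o(1))\alpha$ throughout the range $d/\alpha^2\ll m\le2^d/N$. Each honest source could solve the problem alone. Nevertheless, no method of comparing the sources improves on a random choice, even in the leading constant.

In the multiclass version, the bound concerns learners with outputs in $\mathcal H$, as in the original model. In the second version every predictor belongs to $\mathcal H$, so improper learning cannot help.

The loss class of our problem has VC dimension $O(8^d)$. For fixed $N$ and fixed accuracy below $\alpha$, the sample size required by (1) is therefore optimal on this problem up to a polynomial.

### 4.2. Rates of convergence

Define the *effective sample size*

$$n^*=\frac{\log(Nm)}{\alpha}.$$

**Theorem 2.** *For every regular rate $r$ there is a countable problem, learnable at rate $r$ by a deterministic learner, such that for all $N$, $m$ and $1\le t<N/2$,*

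$$\mathcal E^{\rm fix}\ge c\min\{\alpha,\ r(n^*)\}.$$

The proof is in Appendix B. For $r(n)=\min\{1,\sqrt{d/n}\}$, reaching excess risk $\epsilon<c\alpha$ requires

$$Nm\ge\exp\big(c^2\alpha d/\epsilon^2\big).\tag{3}$$

For fixed $N$, a single corrupted source slows the rate from $m^{-1/2}$ to $(\log m)^{-1/2}$.

### 4.3. Proof sketch for Theorem 1

**Step 1.** Hypotheses and examples are vertices of a graph, and the loss is zero when they are equal or adjacent. Any two non-adjacent vertices have at most $M=8^d$ common neighbours.

Consider the sample points on which the best hypothesis has zero loss. If they form a clique, any one of them fits them all. Otherwise two of them confine the best hypothesis to a list of size $M$. Clean learning therefore costs about $\log M$ examples.

**Step 2.** The hard distributions are uniform on cliques of size $M$, indexed by the elements of a finite group. The adversary multiplies the index by a generator that preserves all honest examples, and it reports data from the new clique. If the original index is uniform, the corrupted data has exactly the law of clean data and reveals nothing about $G$.

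**Step 3.** The learner now faces one candidate clique for each possible $G$. A parity argument shows that a vertex useful for two candidates is tied to a particular source. It fails whenever that source is corrupted.

## 5. Optimality of the Lower Bounds

We now show that the exponential in (3) is the true worst case, including its dependence on $\alpha$ and $N$.

### 5.1. How much data is enough?

**Theorem 3.** *Consider a countable problem and a learner $\mathcal L_0$ that uses $n$ examples and has expected excess risk at most $\epsilon$ under every distribution. Let $m\ge n$, $b=\lfloor m/n\rfloor$ and $p=1-2\alpha$. Against every flexible-set adversary, Algorithm 1 has expected excess risk at most*

$$2\epsilon+\frac{20n}{p}\Big(b^{-1/4}+p^{-n/2}(Nb)^{-1/4}\Big).$$

**Algorithm 1.** Identify $\mathcal Z$ with a subset of $\mathbb N$.

1. Run $\mathcal L_0$ on $b$ disjoint batches of each source $i$. Let $f_i(z)$ be the average loss at $z$ of the $b$ resulting hypotheses.
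2. Let $u(z)$ be the mean of $f_1(z),\dots,f_N(z)$ after removing the $t$ largest and $t$ smallest values.
3. Let $Z_0$ be the finite set of all $z$ not exceeding the largest observed example.
4. Find a finitely supported distribution $\pi$ on $\mathcal H$ that minimizes $\max_{z\in Z_0}\big(\mathbb E_{h\sim\pi}\ell(h,z)-u(z)\big)$ to within $1/m$. Output $h\sim\pi$.

The proof is in Appendix C. The function $u$ is a robust estimate of the loss of $\mathcal L_0$, but it need not be the loss of any hypothesis. The main step shows that learnability forces some mixture of hypotheses to do almost as well as $u$ at every point of $Z_0$.

### 5.2. What is the exact rate?

**Corollary 1.** *Let $r$ be regular, and suppose that $m\ge(n^*)^{14}$ and $r(m)\le\alpha$. With suprema over all countable problems learnable at rate $r$,*

$$c\min\{\alpha,r(n^*)\}\le\sup\mathcal E^{\rm fix}\le\sup\mathcal E^{\rm flex}\le\frac{C}{1-2\alpha}\min\{\alpha,r(n^*)\}.$$

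*Proof.* By Theorem 2 and (2), it remains to show $\mathcal E^{\rm flex}\le Cr(n^*)/p$. Put $n=\lfloor\log(Nm)/(4\log(1/p))\rfloor$, and note that $2\alpha\le\log(1/p)\le2\alpha/p$.

If $n=0$, then $n^*<8/p$ and $r(n^*)\ge\sqrt{p/8}$, so the bound is trivial. Otherwise $pn^*/16\le n\le n^*$, and regularity gives $r(n)\le4p^{-1/2}r(n^*)$. Also $p^{-n/2}\le(Nm)^{1/8}$ and $b\ge m/(2n)$. The second term in Theorem 3 is thus at most

$$\frac Cp(n^*)^{5/4}m^{-1/8}\le\frac Cp(n^*)^{-1/2}\le\frac Cp\,r(n^*).\qquad\square$$

**Analysis.** Take $r(n)=\min\{1,\sqrt{d/n}\}$, with $\alpha$ bounded away from $1/2$. For $\epsilon\ge2\alpha$, (2) shows that $m=O(d/\epsilon^2)$ suffices. For $\epsilon<c\alpha$, Theorem 3 with $n=\lceil16d/\epsilon^2\rceil$ shows that

$$m\ge{\rm poly}(d/\epsilon)\qquad\text{and}\qquad Nm\ge\exp(C\alpha d/\epsilon^2)$$

suffice, which matches (3). The exponential cost can be paid either with large datasets or with many datasets of polynomial size.

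## 6. Conclusion

We determined how far the guarantee of Konstantinov et al. (2020) extends when the uniform convergence rate is replaced by the learning rate. Errors above $2\alpha$ remain cheap, while errors well below $\alpha$ require exponentially much data in the worst case. Our bounds leave open the exact rate for very small datasets and the sharp dependence on $1-2\alpha$ as $\alpha\to1/2$.

## A. Proof of Theorem 1

### A.1. A group without induced coset squares

**Lemma 1.** *For every finite set $E$ there is a finite group $\Gamma$ with generators $(a_e)_{e\in E}$ and the following properties. Write $\Gamma_A=\langle a_e:e\in A\rangle$.*

*(a) For each $e$ there is a homomorphism $\chi_e:\Gamma\to\mathbb Z_2$ that maps $a_e$ to $1$ and all other generators to $0$.*

*(b) Let $C_1,\dots,C_4$ be left cosets of $\Gamma_{A_1},\dots,\Gamma_{A_4}$ with $C_i\cap C_{i+1}\ne\emptyset$ for all $i$ modulo $4$. Then $C_1\cap C_3\neq\emptyset$ or $C_2\cap C_4\ne\emptyset$.*

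*Proof.* For $U\subseteq E$, let $F_U$ be the free group on $U$. By induction on $|U|$ we construct finite quotients $\Gamma_U$ of $F_U$ with two properties. The first is:

**(I)** For $A\subseteq U$, a word in $F_A$ is trivial in $\Gamma_U$ if and only if it is trivial in $\Gamma_A$.

Thus $\Gamma_A$ is a subgroup of $\Gamma_U$. Let $X(A,B)$ be the set obtained by gluing a copy of $\Gamma_A$ to a copy of $\Gamma_B$ along $\Gamma_{A\cap B}$, which we call the overlap. A letter $e$ acts by right multiplication on the first copy if $e\in A$, and on the second copy if $e\in B$. It fixes all points to which neither rule applies. This defines a permutation of $X(A,B)$. The second property is:

**(II)** For $A,B\subseteq U$, every word in $F_U$ that is trivial in $\Gamma_U$ acts trivially on $X(A,B)$.

By (II) for $X(A,A)=\Gamma_A$, erasing the letters outside $A$ defines a homomorphism $\Gamma_U\to\Gamma_A$. It fixes $\Gamma_A$ and maps $\Gamma_B$ into $\Gamma_{A\cap B}$. Hence

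$$\Gamma_A\cap\Gamma_B=\Gamma_{A\cap B}\quad\text{in }\Gamma_U.\tag{4}$$

Start with $\Gamma_\emptyset=\{1\}$ and $\Gamma_{\{e\}}=\mathbb Z_2$, which satisfy both properties. For $|U|\ge2$, let $\Gamma_U$ be the quotient of $F_U$ by the words that act trivially on all $X(A,B)$ with $A,B\subsetneq U$. This group is finite.

To check (I), take $W\subsetneq U$ and $w\in F_W$. If $w$ is trivial in $\Gamma_U$, it acts trivially on $X(W,W)$ and so is trivial in $\Gamma_W$. Conversely, suppose that $w$ is trivial in $\Gamma_W$. Consider an $F_W$-orbit in $X(A,B)$, where $A,B\subsetneq U$.

- If the orbit avoids the overlap, it stays in one copy, say the first. It is then a coset of $\Gamma_{A\cap W}$ and is isomorphic to $X(A\cap W,A\cap W)$.
- Suppose it contains a point $g$ of the overlap. Left multiplication by $g^{-1}$ in both copies commutes with every letter, so we may assume $g=1$. By (4) in $\Gamma_A$ and $\Gamma_B$, the subgroup $\Gamma_{A\cap W}$ of the first copy and the subgroup $\Gamma_{B\cap W}$ of the second each meet the overlap exactly in $\Gamma_{A\cap B\cap W}$. Their union is therefore the orbit, and it is isomorphic to $X(A\cap W,B\cap W)$.

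In both cases $w$ acts trivially on the orbit, by (II) for $W$. This proves (I). Property (II) holds by definition for proper subsets. If $A=U$ or $B=U$, then $X(A,B)$ is $\Gamma_U$ under right multiplication, so (II) holds there too.

Put $\Gamma=\Gamma_E$. The erasing homomorphisms onto $\Gamma_{\{e\}}$ give (a).

For (b), choose $g_i\in C_i\cap C_{i+1}$ and translate so that $g_2=1$. Then $C_2=\Gamma_{A_2}$ and $C_3=\Gamma_{A_3}$. By (II), $\Gamma$ acts on $X(A_2,A_3)$. Let $o$ be the identity point of the overlap. Then $o\cdot g_1$ is the point $g_1$ of the first copy, and $o\cdot g_3$ is the point $g_3$ of the second.

Suppose $o\cdot g_4$ lies in the second copy. Since $g_1^{-1}g_4\in\Gamma_{A_1}$, a word over $A_1$ leads from $o\cdot g_1$ to that copy. Follow the word until it first reaches the overlap. Up to that moment, each letter either multiplies within $\Gamma_{A_2}$ or does nothing. The point reached is thus $g_1g\in\Gamma_{A_2\cap A_3}$ for some $g\in\Gamma_{A_1\cap A_2}$, and $g_1g\in C_1\cap C_3$.

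If $o\cdot g_4$ lies in the first copy, the same argument starting from $g_3$ gives a point of $C_2\cap C_4$. $\square$

### A.2. The learning problem

Fix an integer $M\ge2$. Apply Lemma 1 with one generator $a_J$ for each subset $J\subseteq[M]$, and put

$$H_j=\langle a_J:J\ni j\rangle,\qquad V=\{(j,gH_j):j\in[M],\ g\in\Gamma\}.$$

We call $j$ the *type* of the vertex $(j,gH_j)$. Two vertices are *adjacent* if their cosets intersect, so every vertex is adjacent to itself. Let $V_h$ be the set of neighbours of $h$. The problem $\mathcal P_M$ is

$$\mathcal H=\mathcal Z=V,\qquad\ell(h,z)=\mathbf 1[z\notin V_h].$$

Distinct vertices of one type are non-adjacent, so a clique has at most $M$ vertices. By Lemma 1(b), two non-adjacent vertices have at most one common neighbour of each type, hence at most $M$ in total.

For $x\in\Gamma$, let $D_x$ be uniform on the clique $\{(j,xH_j):j\in[M]\}$. Every vertex of this clique has risk $0$ under $D_x$.

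### A.3. The attack

Draw $x\in\Gamma$ and a set $G$ of $N-t$ sources, uniformly and independently. Draw the clean data from $D_x$. Let $J_G$ be the set of types occurring in the sources of $G$, and put $y=xa_{J_G}$.

The adversary replaces every example $(j,xH_j)$ by $(j,yH_j)$. For $j\in J_G$ we have $a_{J_G}\in H_j$, so the sources in $G$ are unchanged. For each $(x,G)$ this is a deterministic fixed-set adversary.

**Lemma 2.** *With probability at least $1-(Nm)^2/(2M)$, all observed types are distinct. Conditionally on any such data and on any output $h\in V$ of the learner,*

$$\mathbb P\big(\mathcal R_{D_x}(h)\ge1-Nm/M\big)\ge\alpha.$$

*Proof.* The first claim is a union bound. Given $G$ and the types, $y$ is uniform on $\Gamma$. So $y$, the types and the learner's randomness are jointly independent of $G$. Condition on all three, which fixes the data and the output $h=(j,gH_j)$. The set $G$ is still uniform, and the true index is $x_G=ya_{J_G}^{-1}$. Since the types are distinct, different sets $G$ give different sets $J_G$.

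Call $G$ *served* if $gH_j$ meets $x_GH_l$ for more than $Nm$ values of $l$. If $G$ is not served, the risk is at least $1-Nm/M$. We claim that if $G\neq G'$ are both served, then $j\in J_G$.

Suppose instead that $j\notin J_G$, and let $\chi=\chi_{J_G}$. As $|J_G|\le Nm$, there are $l,l'\notin J_G$ such that $gH_j$ meets both $x_GH_l$ and $x_{G'}H_{l'}$. The homomorphism $\chi$ vanishes on $H_j$, $H_l$ and $H_{l'}$. Hence $\chi(x_G)=\chi(g)=\chi(x_{G'})$. But $\chi(x_G)=\chi(y)+1$ and $\chi(x_{G'})=\chi(y)$, a contradiction.

So either at most one set is served, or every served set contains the unique source in which type $j$ occurs. The probability that $G$ is served is therefore at most $\max\{\binom Nt^{-1},1-\alpha\}=1-\alpha$. $\square$

### A.4. Learning from clean data

For a sample $T$ of $k\ge1$ vertices, let $\mathcal C(T)$ consist of these vertices and all common neighbours of non-adjacent pairs among them. Then $|\mathcal C(T)|\le k^2M$.

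**Lemma 3.** *The family $\{V_h\}$ has VC dimension at most $M+2$. For every distribution $P$ and every $h$,*

$$\mathbb E_{T\sim P^k}\min_{g\in\mathcal C(T)}P(V_h\setminus V_g)\le2/k.$$

*Proof.* A shattered set of size $v$ is either a clique or contains a non-adjacent pair. In the first case $v\le M$. In the second the pair has at least $2^{v-2}$ common neighbours, so $2^{v-2}\le M$.

Define $g(T)=h$ if the points of $T$ in $V_h$ include a non-adjacent pair. Otherwise let $g(T)$ be the first such point, or the first point of $T$ if there is none. In all cases $g(T)\in\mathcal C(T)$.

Draw $k+1$ points, and let $T_{-i}$ omit $z_i$. If the points in $V_h$ include a non-adjacent pair, then $z_i\in V_h\setminus V_{g(T_{-i})}$ can hold only for the two indices of that pair. If they form a clique, it can hold only when $z_i$ is the sole point in $V_h$. Exchangeability gives the bound $2/(k+1)$. $\square$

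Validating $\mathcal C(T)$ on fresh data already gives the rate $C\sqrt{\log(Mn)/n}$. The next lemma removes the $\log n$.

We use two standard consequences of symmetrization and the entropy integral (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). Let $\mathcal F$ be a family of sets of VC dimension at most $v\ge1$, and let $\widehat D$ be the empirical distribution of $n$ examples. With $\Delta=\sup_{F\in\mathcal F}|\widehat D(F)-D(F)|$ and $\hat\sigma^2=\sup_{F\in\mathcal F}\widehat D(F)$,

$$\mathbb E\Delta^2\le\frac{Cv}n,\qquad\mathbb E\Delta\le C\,\mathbb E\int_0^{\hat\sigma}\sqrt{\frac{v\log(e/u)}n}\,du\le2C\sqrt{\frac vn}\;\mathbb E\hat\sigma^{1/2}.\tag{5}$$

The last step uses $\log(e/u)\le1/u$.

**Lemma 4.** *From $n$ examples one can deterministically compute a list of at most $M^{39}$ vertices whose smallest risk has expectation at most $\mathcal R_D^*+2/n+C/\sqrt{Mn}$.*

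*Proof.* If $n\le M^{19}$, use the list of Lemma 3. Otherwise put $\eta=M^{-4}$ and $\hat\rho(h,g)=\widehat D(V_h\triangle V_g)$. Examine, in order of increasing empirical risk $\widehat{\mathcal R}$, all vertices within $\eta/4$ of the empirical minimum. Keep a vertex if its $\hat\rho$-distance from every previously kept vertex exceeds $\eta$.

*Size.* Apply Lemma 3 to $P=\widehat D$ with $k=32/\eta$. For each kept $h$, with probability at least $1/2$ some $g\in\mathcal C(T)$ has $\widehat D(V_h\setminus V_g)\le\eta/8$. For this $g$,

$$\hat\rho(h,g)=2\widehat D(V_h\setminus V_g)+\widehat{\mathcal R}(h)-\widehat{\mathcal R}(g)\le\eta/2.$$

No $g$ is this close to two kept vertices. So at most $2k^2M=2^{11}M^9\le M^{39}$ vertices are kept.

*Risk.* Let $h^*$ be optimal. Let $\mathcal F$ consist of all sets $V_h\setminus V_{h^*}$ and $V_{h^*}\setminus V_h$, a family of VC dimension $O(M)$. By (5) and $n>M^{19}$,

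$$\mathbb P(\Delta>\eta/8)\le CM^9/n\le C/\sqrt{Mn}.$$

If $\Delta\le\eta/8$, then $h^*$ is examined. Hence some kept $g$ satisfies $\widehat{\mathcal R}(g)\le\widehat{\mathcal R}(h^*)$ and $\hat\rho(g,h^*)\le\eta$. Its excess risk is at most $2\Delta_0$, where $\Delta_0$ is the uniform deviation over $\{F\in\mathcal F:D(F)\le2\eta\}$. Applying (5) to this subfamily and using Jensen's inequality,

$$\mathbb E\Delta_0\le C\sqrt{M/n}\,(2\eta+\mathbb E\Delta)^{1/4}\le C/\sqrt{Mn}.\qquad\square$$

For $\kappa\in[1/M,1]$, let $\mathcal P_{M,\kappa}$ be $\mathcal P_M$ with one additional hypothesis $\bot$ of constant loss $\kappa$.

**Lemma 5.** *$\mathcal P_{M,\kappa}$ is deterministically learnable at rate $C\min\{\kappa,\sqrt{\kappa\log(M)/n}\}$.*

*Proof.* If $n\le4\log(M)/\kappa$, output $\bot$. Otherwise compute the list of Lemma 4 on half of the sample, add $\bot$, and minimize the empirical risk on the other half.

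By Bernstein's inequality and a union bound, empirical risk minimization over $K\ge2$ hypotheses with smallest risk $R_0$ has expected risk at most

$$R_0+C\sqrt{R_0\log(K)/n}+C\log(K)/n.$$

Here $R_0\le\kappa$ and $\log K\le C\log M$. The claim follows from Lemma 4, since $1/M\le\kappa$ and $\log(M)/n\le\kappa$. $\square$

### A.5. Completing the proof

Take $\mathcal P_M$ with $M=8^d$. Lemma 5 with $\kappa=1$ gives (a), because any vertex can then replace $\bot$. Lemma 2 gives (b) on average over $(x,G)$, and hence for some fixed pair.

With a one-point input space and label set $V$, the class $\mathcal H$ consists of all functions from inputs to labels.

For the multiclass version we let labels name hypotheses, as in Daniely et al. (2015). The inputs are $V$ and the labels are $V\cup\{\star\}$. Hypothesis $h$ predicts $\star$ on $V_h$ and the label $h$ elsewhere. Lemma 2 applies with all examples labelled $\star$.

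Lemma 3 holds for the new zero-loss sets once the observed labels in $V$ are added to $\mathcal C(T)$, whose size remains at most $k^2M$. Indeed, an example labelled $h$ can be fitted only by $h$, so it lies in no shattered set of size two. If $T$ contains such an example, set $g(T)=h$. Then only that example's index can cause a leave-one-out error. Lemmas 4 and 5 use nothing about the problem beyond Lemma 3. $\square$

## B. Proof of Theorem 2

For each triple $s=(N,t,m)$, let $(\mathcal H_s,\mathcal Z_s,\ell_s)$ be a copy of $\mathcal P_{M,\alpha}$ with $M=(Nm)^3$ and $\alpha=t/N$. Put $n_s=\log(Nm)/\alpha$ and $\lambda_s=\min\{1,r(n_s)/\alpha\}$.

Take the disjoint unions of the hypothesis sets and of the example sets. Define the *gain*

$$\gamma(h,z)=\begin{cases}\lambda_s\,(1-\ell_s(h,z))&\text{if }h\in\mathcal H_s\text{ and }z\in\mathcal Z_s\text{ for some }s,\\0&\text{otherwise.}\end{cases}$$

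The loss is $\ell=1-c_0\gamma$, for a small universal constant $c_0$.

**Lower bound.** Run the attack of Section A.3 in component $s$. Since $Nm\ge3$, the types are distinct with probability at least $5/6$. On this event, Lemma 2 shows that any vertex of component $s$ has conditional expected excess risk at least $\frac89c_0\lambda_s\alpha$. The hypothesis $\bot$ of that component has excess risk $c_0\lambda_s\alpha$, and hypotheses of other components have excess risk $c_0\lambda_s$. Therefore

$$\mathcal E^{\rm fix}\ge\tfrac12c_0\lambda_s\alpha=\tfrac12c_0\min\{\alpha,r(n_s)\}.$$

**Clean rate.** By Lemma 5 and regularity, $k\ge1$ examples from a distribution on $\mathcal Z_s$ suffice to approach the best gain in expectation to within

$$C\lambda_s\alpha\min\{1,\sqrt{n_s/k}\}\le Cr(n_s)\min\{1,\sqrt{n_s/k}\}\le Cr(k)\le\sqrt2\,Cr(k+1).$$

Now draw $2n$ examples from an arbitrary $D$, and let $q_s=D(\mathcal Z_s)$. Let $k_s$ of the first $n$ examples lie in $\mathcal Z_s$. For each $s$ with $k_s\ge1$, train a hypothesis $\hat h_s$ on them. Count an unobserved component as having gain $0$.

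Since $\mathbb E[1/(k_s+1)]\le1/((n+1)q_s)$, the expected shortfall relative to the best gain in $\mathcal H_s$ is at most

$$Cq_s\,\mathbb E\,r(k_s+1)\le Cq_s\,r(n+1)\,\mathbb E\sqrt{\frac{n+1}{k_s+1}}\le Cr(n).$$

Output the $\hat h_s$ with the largest empirical gain on the other $n$ examples. That empirical gain has variance at most $q_s/n$. The expected largest deviation over all $s$ is therefore at most $\sqrt{\sum_sq_s/n}\le r(n)$.

The expected excess risk is thus at most $Cc_0r(n)$. With a single example, any output has excess risk at most $c_0$. By regularity, a small enough $c_0$ gives rate $r$ at every sample size. $\square$

## C. Proof of Theorem 3

Let $f_i'$ be the functions that Algorithm 1 would compute from the clean data with the same internal randomness. Let $\underline f(z)$ and $\overline f(z)$ be the means of the $pN=N-2t$ smallest and largest values among $f'_1(z),\dots,f'_N(z)$. Changing $t$ values moves each order statistic by at most $t$ ranks, so $\underline f\le u\le\overline f$.

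Define

$$\Psi=\sup_Q\big(\mathcal R_Q^*-\mathbb E_{z\sim Q}\underline f(z)\big)\in[-1,1],$$

where $Q$ ranges over finitely supported distributions. This quantity does not depend on the adversary.

By the minimax theorem on the finite set $Z_0$, the infimum in step 4 is at most $\Psi$. Consequently

$$\mathbb E_{h\sim\pi}\mathcal R_D(h)\le\mathbb E_{z\sim D}\overline f(z)+\Psi+\frac1m+2D(\mathcal Z\setminus Z_0).$$

More than half of the sources are preserved, so $D(\mathcal Z\setminus Z_0)\le\frac2N\sum_iD(\{z>\max S'_i\})$. This has expectation at most $2/(m+1)$.

For fixed $z$, each $f'_i(z)$ is an average of $b$ i.i.d. variables in $[0,1]$. Writing $\mu(z)$ for their mean,

$$\mathbb E\overline f(z)\le\mu(z)+\frac1{pN}\sum_i\mathbb E|f_i'(z)-\mu(z)|\le\mu(z)+\frac1{2p\sqrt b}.$$

Since $\mathbb E_{z\sim D}\,\mu(z)\le\mathcal R^*_D+\epsilon$, the expected excess risk is at most

$$\epsilon+\mathbb E\Psi+\frac1{2p\sqrt b}+\frac5m.\tag{6}$$

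It remains to bound $\mathbb E\Psi$. Put $L=Nb$.

**Lemma 6.** *Partition $[L]$ uniformly at random into $N$ blocks of size $b$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks and sum to zero. For every fixed orthogonal projection $P$ of rank at most $\sqrt L$,*

$$\mathbb E\|P\Pi\|_{\rm op}^2\le5/\sqrt b.$$

*Proof.* For a pair $e=\{l,l'\}$, let $I_e$ indicate that $l$ and $l'$ share a block. Its mean is $\theta=(b-1)/(L-1)\le1/N$. Consider one row of the covariance matrix of $(I_e)$.

- The diagonal entry is at most $\theta$.
- The $2(L-2)$ pairs sharing one element with $e$ each have covariance $\theta\big(\frac{b-2}{L-2}-\theta\big)$, of absolute value at most $\theta/(L-2)$.
- All remaining entries are equal. The row sums to zero because $\sum_eI_e$ is constant, so their absolute values total at most $3\theta$.

The covariance matrix therefore has operator norm at most $6/N$. For unit vectors $v,v'$,

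$$v^\top\Pi v'=\text{const}+\frac1b\sum_{\{l,l'\}}(v_lv'_{l'}+v_{l'}v'_l)\,I_{\{l,l'\}},$$

so its variance is at most $12/(Nb^2)$. Summing over pairs from an orthonormal basis of the range of $P$ gives

$$\mathbb E\|P(\Pi-\mathbb E\Pi)P\|_F^2\le\frac{12L}{Nb^2}=\frac{12}b.$$

By symmetry, $\mathbb E\Pi$ is $\frac{N-1}{L-1}\le\frac1b$ times the projection onto the vectors with sum zero. Hence

$$\mathbb E\|P\Pi\|_{\rm op}^2=\mathbb E\|P\Pi P\|_{\rm op}\le1/b+\sqrt{12/b}\le5/\sqrt b.\qquad\square$$

**Lemma 7.** *With $\eta=\sqrt{5/p}\;b^{-1/4}$,*

$$\mathbb E\Psi\le\epsilon+\eta+(n+1)\big(2\eta+p^{-(n+1)/2}L^{-1/4}\big).$$

*Proof.* The $L$ clean hypotheses are i.i.d. We may therefore draw $h_1,\dots,h_L$ first and assign them to sources by a uniform random partition. Condition on $h_1,\dots,h_L$. On $\mathbb R^L$ use the inner product $\langle v,v'\rangle=\frac1L\sum_lv_lv'_l$ and its norm.

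**Step 1: reduction to one distribution.** Let $Q$ be any finitely supported distribution depending on the partition. Draw the partition and then $z\sim Q$. Let $w\in\{0,1/p\}^L$ be $1/p$ times the indicator of the $pN$ blocks that define $\underline f(z)$, so that

$$\underline f(z)=\frac1L\sum_lw_l\,\ell(h_l,z).$$

Let $\bar Q$ be the marginal law of $z$. The optimal risk is concave in the distribution, so $\mathbb E\mathcal R^*_Q\le\mathcal R^*_{\bar Q}$. As $Q$ is arbitrary, it suffices to bound $\mathcal R^*_{\bar Q}-\mathbb E\underline f(z)$.

**Step 2: decomposition of the weights.** The vector $w-\mathbf 1$ lies in the range of $\Pi$ and has squared norm at most $1/p$. By Lemma 6, every fixed projection $P$ of rank at most $\sqrt L$ satisfies

$$\mathbb E\|P(w-\mathbf 1)\|\le\eta.\tag{7}$$

Put $a=\mathbb Ew$. Projecting onto the direction of $a-\mathbf 1$ gives $\|a-\mathbf 1\|\le\eta$. Define

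$$\tilde w_l=\begin{cases}w_l/a_l&\text{if }a_l\ge1,\\[2pt] w_l+\dfrac{1-a_l}{1/p-a_l}\,(1/p-w_l)&\text{if }a_l<1.\end{cases}$$

Then $0\le\tilde w_l\le1/p$, $\mathbb E\tilde w_l=1$ and $\mathbb E|\tilde w_l-w_l|=|a_l-1|$.

Now let $P$ project onto the top $\lfloor\sqrt L\rfloor$ eigenvectors of the second-moment operator of $w-\mathbf 1$. This operator has trace at most $1/p$, so its remaining eigenvalues are at most $1/(p\sqrt L)$. Write $\tilde w-\mathbf 1=x+y$, where

$$x=\tilde w-w+P(w-\mathbf 1),\qquad y=(I-P)(w-\mathbf 1).$$

Using (7), for every fixed $v$,

$$\frac1L\sum_l\mathbb E|x_l|\le2\eta,\qquad\mathbb E\langle v,y\rangle^2\le\frac{\|v\|^2}{p\sqrt L}.\tag{8}$$

**Step 3: applying learnability.** Let $(z^{(j)},\tilde w^{(j)},x^{(j)},y^{(j)})$, for $j=0,\dots,n$, be independent copies. Put

$$Y=\ell\big(\mathcal L_0(z^{(1)},\dots,z^{(n)}),z^{(0)}\big),\qquad\Lambda=\frac1L\sum_l\prod_{j=0}^n\tilde w_l^{(j)}.$$

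Reweighting the law of $z$ by $\tilde w_l$ gives a probability distribution. Apply the guarantee of $\mathcal L_0$ to this distribution with comparator $h_l$, and average over $l$:

$$\mathbb E[\Lambda Y]\le\frac1L\sum_l\mathbb E[\tilde w_l\,\ell(h_l,z)]+\epsilon\le\mathbb E\underline f(z)+\eta+\epsilon.$$

On the other hand, $\mathbb EY\ge\mathcal R^*_{\bar Q}$ and $Y\in[0,1]$. Hence

$$\mathcal R^*_{\bar Q}-\mathbb E\underline f(z)\le\epsilon+\eta+\mathbb E|\Lambda-1|.$$

Finally, with $v_l^{(j)}=\prod_{i<j}\tilde w_l^{(i)}$, telescoping gives

$$\Lambda-1=\sum_{j=0}^n\langle v^{(j)},x^{(j)}+y^{(j)}\rangle.$$

The vector $v^{(j)}$ is nonnegative and independent of copy $j$. Each of its coordinates has mean $1$ and second moment at most $p^{-n}$. By (8), each term has expected absolute value at most $2\eta+p^{-(n+1)/2}L^{-1/4}$. $\square$

Substituting Lemma 7 into (6), and using $2n+3\le5n$ and $1\le b\le m$, proves Theorem 3. $\square$
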